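# COUNTING AND REPRESENTING ALL MINIMUM CUTS IN A TOTALLY UNIMODULAR NETWORK

Claude

*Autonomous unpublished manuscript*

**Abstract** In an undirected network, the minimum cuts containing a given edge form a chain, and the cactus representation can be assembled from such chains. We ask what remains of this when the incidence matrix is replaced by an arbitrary totally unimodular matrix of rank $r$, with positive weights on its columns. We first show that the minimum cuts through an edge are linearly independent, apart from disjoint groups of six which come from the matroid $R_{10}$. From this we derive that there are at most $r(r+1)/2$ minimum cuts. For $r\ge 2$, up to loops and parallel edges, equality holds only for a cycle and for $R_{10}$, both with equal weights. Finally, for $r\geq 2$, some reweighted subnetwork with at most $3r-3$ edges has exactly the same minimum cuts.

## 1. Introduction

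Let $N$ be a connected undirected network with $n$ vertices and positive edge weights. It has at most $\binom n2$ minimum cuts [2, 6], and a cactus of size $O(n)$ represents all of them [6]. Nagamochi and Kameda [14] construct this cactus one edge at a time. They take an arbitrary edge $e=(s,t)$, obtain the minimum cuts containing $e$ from one maximum flow, contract $e$, and repeat. The method rests on the fact that these cuts form a chain, the $(s,t)$-MC-partition (see [11] and Lemma 3.4 in [14]). Related methods have been developed for hypergraphs [4] and symmetric submodular functions [22], where cuts are still vertex sets and can be uncrossed.

Flows and contraction do not need vertices, however. Both make sense for any totally unimodular matrix, and the max-flow min-cut theorem remains valid there [13]. The cuts are then the cocircuits of a regular matroid, and they include the cycles of a graph as a special case. In this paper we ask what takes the place of the $(s,t)$-MC-partition in such a network, and whether the bound $\binom n2$ and a representation of linear size survive.

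Earlier work on regular matroids estimates the number of cuts within a factor $\alpha$ of the minimum in terms of the number $m$ of edges. Gurjar, Thierauf and Vishnoi [8] gave a polynomial bound for $\alpha<3/2$. For fixed $\alpha$, the bound $m^{O(\alpha^2)}$ of Gurjar and Vishnoi [9] was improved to $m^{O(\alpha)}$ by Chandrasekaran, Chekuri and Zhu [3], and to $m^{2\alpha+o(1)}$ by Streit [18]. For minimum cuts, the last bound is $m^{2+o(1)}$. Even without parallel edges, $m$ can be quadratic in the rank $r$.

For positive weights we prove the following, where $r=n-1$ for an ordinary network.

(i) The only linear relations among the minimum cuts through an edge come from disjoint groups of six. Hence at most $\lfloor 6r/5\rfloor$ minimum cuts contain an edge. This is sharp for every $r$ (Theorem 3.3).

(ii) There are at most $\binom{r+1}2$ minimum cuts, and we determine all cases of equality (Theorems 4.2 and 4.3).

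(iii) For $r\ge2$, some reweighted subnetwork with at most $3r-3$ edges has exactly the same minimum cuts (Theorem 5.2).

To our knowledge, (iii) is new for ordinary networks as well, where it gives $3n-6$ edges. The results are structural, and no running time is claimed.

Section 2 collects definitions and known facts. Sections 3, 4 and 5 prove (i), (ii) and (iii), respectively. Three longer arguments are given in appendices.

## 2. Preliminaries

### 2.1. Unimodular Networks

A **unimodular network** $N=(A,c)$ consists of a totally unimodular matrix $A$ of rank $r\geq1$ and positive weights $c_f$ on the set $E$ of its columns, which we call **edges**. Let $L$ be the lattice of integer vectors in the row space of $A$, and let $M(A)$ be the matroid of the columns.

We regard an edge $f$ as the linear function $f(x)=x_f$ on $L$. These functions satisfy the same linear relations as the columns. To **reverse** $f$ is to replace it by $-f$. An edge $f=0$ is a **loop**, and edges $f=\pm g$ are **parallel**. To **simplify** $N$ is to delete loops and merge parallel edges, adding their weights. None of these operations changes the **weight**
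$$c(x)=\sum_{f\in E}c_f|x_f|\qquad(x\in L).$$

A **cut** is a primitive vector of $L$ with minimal nonempty support. When counting cuts, we identify $x$ with $-x$. If $A$ is the incidence matrix of a connected graph, the cuts are the signed minimal edge cuts. We use the following standard facts [16, 20].

(U1) Cuts have entries $0,\pm1$. Every $x\in L$ is a sum of cuts that **conform** to $x$, i.e., whose nonzero entries have the signs of the corresponding entries of $x$.

(U2) If an edge is a linear combination of linearly independent edges, then the coefficients are $0,\pm1$.

(U3) Let $F\subseteq E$. The vectors of $L$ vanishing on $F$ form the lattice of a unimodular network $N/F$ on $E-F$, the **contraction**. The restrictions of all vectors of $L$ to $E-F$ form the lattice of the submatrix on $E-F$.

Let $\lambda(N)$ be the least weight of a nonzero vector of $L$. By (U1), the vectors attaining it are cuts, called **min-cuts**.

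For inductive arguments it is convenient to fix the level at 1 and to allow zero weights. A weighting $c\ge0$ is **admissible** if $c(x)\ge1$ for all nonzero $x\in L$. A vector with $c(x)=1$ is then a cut, which we call **tight**. The set of tight cuts, possibly empty, is denoted by $\mathcal C(c)$. We always scale a given network so that $\lambda(N)=1$. Contraction preserves admissibility and keeps exactly the tight cuts that avoid the contracted edges.

Our running example $N_{10}$ has ten edges of equal weight, given as functions of six integers $a_i,b_j$ by
$$g_{ij}=a_i+b_j\quad(1\le i,j\le3),\qquad e=\sum_i a_i+\sum_j b_j. \tag{2.1}$$
Its rank is 5, and its matroid is $R_{10}$. Let $\rho_i$ (resp. $\gamma_j$) be the vector obtained by setting $a_i=1$ (resp. $b_j=1$) and the other five integers to 0. The network has fifteen cuts with six edges and fifteen with four edges. The latter are the six cuts $\rho_i,\gamma_j$, which contain $e$, and the nine cuts $\rho_i-\gamma_j$. Note that
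$$\rho_1+\rho_2+\rho_3=\gamma_1+\gamma_2+\gamma_3. \tag{2.2}$$

### 2.2. Sums of Networks

A **triangle** is a set $T$ of three edges which has rank 2 and satisfies $t_1+t_2+t_3=0$ after reversals. On a triangle, a cut takes the value $0$ or, up to sign, one of $(1,-1,0)$, $(1,0,-1)$, $(0,1,-1)$. We call these three vectors the **types** on $T$. A single nonloop edge has the one type $(1)$.

For $k=1,2,3$, we say that $A$ is a **$k$-sum** if there are a partition $\{E_1,E_2\}$ of $E$ and a set $T$ of new columns with the following properties:

- $T$ is empty if $k=1$, one nonzero column if $k=2$, and a triangle if $k=3$.
- $A$ together with $T$ is totally unimodular after row operations.
- $\operatorname{span}E_1\cap\operatorname{span}E_2=\operatorname{span}T$.
- The ranks $r_1,r_2$ of $E_1,E_2$ are at least $k$.

Then $r_1+r_2=r+k-1$, so that $r_1,r_2<r$. We use Seymour's theorems in the following form. The columns $T$ can be added because the generalized parallel connection of the two parts is regular and regular matroids are uniquely representable [16].

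**Lemma 2.1** [16, 17] *Let $A$ have no loops or parallel edges.*

(i) *If $M(A)$ is not graphic, cographic or $R_{10}$, then $A$ is a 1-, 2- or 3-sum.*

(ii) *If $M(A)$ has an $R_{10}$ minor but is not $R_{10}$, then $A$ is a 1- or 2-sum.* □

Given a $k$-sum, let $A^i$ be the matrix with columns $E_i\cup T$, and let $L^i$ be its lattice. For $x\in L$, let $x^i\in L^i$ be the vector of its values on $E_i\cup T$, and $x(T)$ the vector of its values on $T$. The map $x\mapsto(x^1,x^2)$ identifies $L$ with the pairs in $L^1\times L^2$ that agree on $T$. A cut $x$ remains a cut when $T$ is added, so $x(T)$ is zero or, up to sign, a type.

As is usual with this decomposition (see [8, 19]), we let $T$ carry the cost of the other side. For an admissible $c$, put
$$d_i(\tau)=\min\Big\{\sum_{f\in E_i}c_f|y_f| \;\Big|\; y\in L^i,\ y(T)=\tau\Big\}.$$
Let $c^1$ agree with $c$ on $E_1$, and choose it on $T$ so that each type $\tau$ has weight $d_2(\tau)$. For a triangle this prescribes the three pairwise sums of the weights. The solution is nonnegative because $d_2$ is even and subadditive. Define $c^2$ symmetrically. If $k\le2$ and $c$ is positive, then so are $c^1$ and $c^2$.

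**Lemma 2.2** *The weightings $c^1,c^2$ are admissible, and the following hold.*

(i) $\mathcal C(c^i)=\{x^i\mid x\in\mathcal C(c),\ x^i\ne0\}$.

(ii) *If $x(T)=0$, then $x$ is tight if and only if one of $x^1,x^2$ is zero and the other is tight.*

(iii) *If $x(T)=\tau\neq0$, then $x$ is tight if and only if both $x^1,x^2$ are tight. In that case $x$ has weight $d_i(\tau)$ on $E_i$, and $d_1(\tau)+d_2(\tau)=1$.*

**Proof:** A cut $y$ of $A^1$, completed as cheaply as possible on $E_2$, gives a nonzero $x\in L$ with $x^1=y$ and $c(x)=c^1(y)$. Thus $c^1$ is admissible by (U1), and each of its tight cuts comes from a tight $x$. Conversely, if $x$ is tight, then $c^1(x^1)\le c(x)=1$, so $x^1$ is zero or tight. By symmetry, this proves (i) and the necessity in (iii).

If $x(T)=0$, then $c(x)=c^1(x^1)+c^2(x^2)$, which gives (ii). Finally, let $x^1,x^2$ be tight and $\tau\ne0$. Adding their weights yields $c(x)+d_1(\tau)+d_2(\tau)=2$. Since $c(x)\ge d_1(\tau)+d_2(\tau)\ge1$, equality holds throughout. □

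## 3. Min-Cuts Through a Critical Edge

In this section and the next, $c$ is positive and admissible. For an edge $e$, let $K(e)$ be the set of tight cuts containing $e$, signed so that $x_e=1$. Following [14], we call $e$ **critical** if $K(e)\neq\emptyset$.

### 3.1. The Polytope of a Critical Edge

The next lemma is our substitute for uncrossing.

**Lemma 3.1** *Let $e$ be critical, and let $U$ be the union of the supports of the cuts in $K=K(e)$. After reversing suitable edges other than $e$, the following hold.*

(i) *All members of $K$ are 0–1 vectors.*

(ii) *Every nonnegative $x\in L$ with support in $U$ is a sum of members of $K$, repetitions allowed.*

(iii) *If $x+y=x'+y'$ for $x,y,x',y'\in K$, then $\{x,y\}=\{x',y'\}$.*

**Proof:** (i) Let $z$ be the sum of all members of $K$. A conforming decomposition of $z$ has $|K|$ cuts containing $e$, so $c(z)\ge|K|$. If two members of $K$ had opposite signs on some edge, we would have $c(z)<|K|$.

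(ii) Choose a positive integer $p$ with $pz-x\ge0$, and decompose $x$ and $pz-x$ by (U1). The cuts obtained have total weight $p|K|$, and $p|K|$ of them contain $e$. Hence all of them contain $e$ and are tight.

(iii) Otherwise $x-x'$ and $x-y'$ are nonzero. By (i) and the assumed equation, they have disjoint supports, and their sum is $x-y$. This gives $c(x-y)\ge2$, whereas $c(x-y)\le2-2c_e$. □

By (ii), the convex hull of $K(e)$ is
$$P(e)=\{x\in\operatorname{span}L\mid x\ge0,\ x_e=1,\ x_f=0\text{ for }f\notin U\}. \tag{3.1}$$
Its vertices are the members of $K(e)$. It is a simplex exactly when they are linearly independent, as the cuts of an $(s,t)$-MC-partition are. For $N_{10}$ it is not a simplex, by (2.2). This turns out to be the only obstruction.

**Lemma 3.2** *If $K(e)$ is linearly dependent, then there is an $F\subseteq E-e$ such that $N/F$, after simplification and reversals, has the edges (2.1), and its tight cuts through $e$ are exactly the six cuts $\rho_i,\gamma_j$. In particular, $M(A)$ has an $R_{10}$ minor.*

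**Proof:** See Appendix 1. □

If $M(A)=R_{10}$, then $F$ must be empty. So in this case a dependent $K(e)$ consists of all six four-edge cuts through $e$. Two of them share two edges if they lie on opposite sides of (2.2), and share only $e$ otherwise.

### 3.2. Decomposition into Grids

We call six members of $K(e)$ a **grid** if they can be named so that (2.2) holds.

**Theorem 3.3** *Let $e$ be an edge of a unimodular network of rank $r$ with positive weights. Then $K(e)$ contains pairwise disjoint grids whose relations (2.2) generate all linear relations among the members of $K(e)$. Consequently $|K(e)|\le\lfloor6r/5\rfloor$. If $M(A)$ has no $R_{10}$ minor, then $K(e)$ is linearly independent.*

**Proof:** We use induction on $r$ and assume that $N$ is simplified. If $M(A)$ is $R_{10}$ or has no $R_{10}$ minor, Lemma 3.2 suffices. Otherwise $A$ is a 1- or 2-sum, say with $e\in E_1$. Let $K_1$ be the set $K(e)$ of $(A^1,c^1)$. For a 1-sum, we have $K(e)=K_1\times\{0\}$ and are done.

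For a 2-sum with $T=\{t\}$, we may assume by Lemma 3.1(i) that $t\ge0$ on $K_1$. Let $X=\{a\in K_1\mid a_t=1\}$, and let $Y$ be the set $K(t)$ of $(A^2,c^2)$. By Lemma 2.2, $X\ne\emptyset$ implies $Y\neq\emptyset$, and
$$K(e)=\big((K_1-X)\times\{0\}\big)\cup(X\times Y).$$
If $X=\emptyset$ or $|Y|=1$, then $x^2$ is a linear function of $x^1$ on $K(e)$. Thus $x\mapsto x^1$ is a bijection onto $K_1$ that preserves linear relations in both directions, and the induction hypothesis applies.

Otherwise $X\neq\emptyset$ and $|Y|\ge2$. Since $(a,b)+(a',b')=(a,b')+(a',b)$, Lemma 3.1(iii) forces $X=\{a\}$. Restricting a relation among the members of $K(e)$ to $E_2\cup T$ gives a relation among the members of $Y$. Its coefficients sum to zero, because $t=1$ on $Y$. Hence the relations of $K(e)$ are exactly the sums of a relation of $K_1-a$ and a relation of $Y$. The cut $a$ lies in no grid of $K_1$, being the only member with $t=1$. The grids given by induction for $K_1$ and $Y$ therefore serve for $K(e)$.

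If there are $q$ grids, then $K(e)$ has rank $|K(e)|-q\le r$, and $6q\le|K(e)|$. This gives the bound. □

The bound is attained for every $r=5q+s$, $0\le s\le4$. Take a cycle with edges $e,e_1,\dots,e_q,t_1,\dots,t_s$, and attach a copy of (2.1) along each $e_i$, deleting $e_i$. Give weight 3 to each $t_l$ and weight 1 to every other edge. Before scaling, a nonzero vector pays at least 3 in each copy or edge $t_l$ that it meets, and at least 4 in total if it meets only one of them. Hence $\lambda=4$, and $6q+s$ min-cuts contain $e$.

## 4. Counting All Min-Cuts

Contracting a nonloop edge lowers the rank by one. So, as in algorithm CONTRACT of [14], any $r$ successive such contractions divide the min-cuts into $r$ sets of the form $K(e)$. Theorem 3.3 then gives about $3r^2/5$ min-cuts. To obtain the exact bound, we consider all edges at once.

**Lemma 4.1** *Let $A$ be a 2-sum with $T=\{t\}$, and let $X$ and $Y$ be the sets $K(t)$ of $(A^1,c^1)$ and $(A^2,c^2)$. If $|X|,|Y|\ge2$, then the members of $X$ have pairwise disjoint supports in $E_1$, each of weight $1/2$. The same holds for $Y$ in $E_2$.*

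**Proof:** By Lemma 2.2(iii), each member of $X$ has weight $d_1(1)$ on $E_1$. For distinct $a,a'\in X$, we have
$$1\le c^1(a-a')\le2d_1(1).$$
Similarly $1\le2d_2(1)$. Since $d_1(1)+d_2(1)=1$, all these inequalities are equalities. By Lemma 3.1(i), an edge of $E_1$ common to $a$ and $a'$ would cancel in $a-a'$ and make the second inequality strict. □

**Theorem 4.2** *In a unimodular network of rank $r$ with positive weights, the matrices $xx^{\mathsf T}$, where $x$ ranges over the min-cuts, are linearly independent. In particular, there are at most $\binom{r+1}2$ min-cuts.*

**Proof:** These matrices lie in the symmetric square of $\operatorname{span}L$, which has dimension $\binom{r+1}2$. It thus suffices to prove independence, and we do so by induction on $r$ for a simplified network. Suppose that $\sum_{x\in\mathcal C(c)}\alpha_x xx^{\mathsf T}=0$. Row $e$ of this equation reads
$$\sum_{x\in K(e)}\alpha_x x=0. \tag{4.1}$$
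If $M(A)$ has no $R_{10}$ minor, then every $\alpha_x$ is zero by Theorem 3.3.

Let $M(A)=R_{10}$ and $\alpha_x\neq0$. Then $K(f)$ is dependent for every edge $f$ of $x$. By (4.1) and the remark after Lemma 3.2, $x$ has four edges, and $\alpha_y=-\alpha_x$ for every four-edge cut $y$ sharing exactly two edges with $x$. We may name the cuts so that $x=\rho_1$. The three cuts $\rho_1$, $\gamma_1$ and $\rho_1-\gamma_1$ pairwise share exactly two edges. Their coefficients would be nonzero and pairwise opposite, which is impossible.

In the remaining case $A$ is a 1- or 2-sum. We claim that, after exchanging the sides if necessary, $x\mapsto x^1$ is injective on the tight cuts with $\alpha_x\ne0$ and $x^1\neq0$. This is clear for a 1-sum. For a 2-sum, the tight cuts with $t\ne0$ are those in $X\times Y$, in the notation of Lemma 4.1. If one of $X,Y$ has at most one member, take it to be $Y$, and the claim follows. Otherwise, given $(a,b)\in X\times Y$, choose an edge $f\in E_1$ of $a$ and an edge $g\in E_2$ of $b$. By Lemma 4.1, $(a,b)$ is the only tight cut containing both. The $(f,g)$ entry of the equation gives $\alpha_{(a,b)}=0$, which proves the claim.

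Now apply $x\mapsto x^1$ to both factors of $xx^{\mathsf T}$. By the claim and induction for $A^1$, we obtain $\alpha_x=0$ whenever $x^1\ne0$. The other cuts are distinct tight cuts of $A^2$, and induction for $A^2$ completes the proof. □

**Theorem 4.3** *A unimodular network of rank $r\ge2$ with positive weights has $\binom{r+1}2$ min-cuts if and only if its simplification has equal weights and is either a cycle with $r+1$ edges or $N_{10}$.*

**Proof:** See Appendix 2. □

The lattice $L$ with the quadratic form $\sum_f c_fx_f^2$ is called a **zonotopal lattice** (see [21]). Since $x_f^2\ge|x_f|$, with equality for cuts, its shortest vectors are the min-cuts. Recall that a lattice is **perfect** if the matrices $xx^{\mathsf T}$ of its shortest vectors span the symmetric square. The two theorems give the following.

**Corollary 4.1** *A zonotopal lattice of rank $r$ has kissing number at most $r(r+1)$. Up to similarity, the only perfect zonotopal lattices are the root lattices $A_r$ and the five-dimensional lattice of $N_{10}$.* □

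For ordinary networks, Theorem 4.2 follows from the cactus theorem and the linear independence of circular split metrics [1]. For those networks, the bound $\binom n2$ even holds for the cuts of weight less than $4\lambda/3$ [15]. This extension fails here. Replace $e$ in (2.1) by two edges in series, each of weight 2, and give weight 1 to every $g_{ij}$. Then $r=6$ and $\lambda=4$. There are ten cuts of weight 4 and twelve of weight 5, and $22>\binom72$.

## 5. Sparse Representation

This section shows that a linear number of the original edges suffices to represent all min-cuts. The difficulty is to avoid creating new min-cuts. We deal with it by bounding how often a family of tight cuts can shrink. Zero weights are allowed throughout the section.

### 5.1. Descending Sequences

A sequence $c_0,\dots,c_h$ of admissible weightings of $A$ is **descending** if $\mathcal C_0\supseteq\dots\supseteq\mathcal C_h$, where $\mathcal C_j=\mathcal C(c_j)$. Step $j$ is **strict** if $\mathcal C_{j-1}\ne\mathcal C_j$. Given a triangle $D$, a strict step is **$D$-neutral** if the same types on $D$ occur in $\mathcal C_{j-1}$ and in $\mathcal C_j$.

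**Lemma 5.1** *If $r\ge2$, then every descending sequence has*

(i) *at most $3r-3$ strict steps, and*

(ii) *at most $3r-6$ $D$-neutral steps, for each triangle $D$ of $A$.*

**Proof:** We use induction on $r$ and may assume that $A$ is simplified. The graphic case is proved in Appendix 3.

If $M(A)$ is cographic, then $|E|\le3r-3$ (see [16]), and the same inequality holds for $R_{10}$. In these cases, let $W_j\subseteq\mathbb R^E$ be spanned by the vectors $(|x_f|)_{f\in E}$, $x\in\mathcal C_j$. The linear function $c_j-c_{j-1}$ vanishes on $W_j$, but at a strict step it does not vanish on $W_{j-1}$. So the dimension drops at each strict step, which gives (i). The projection of $W_j$ to $\mathbb R^D$ depends only on the types occurring in $\mathcal C_j$. At a $D$-neutral step, the kernel of this projection must therefore shrink. These kernels are nested and have dimension at most $|E|-3$, which gives (ii).

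Otherwise $A$ is a $k$-sum by Lemma 2.1(i). By Lemma 2.2, the weightings $c_j^i$ form a descending sequence for $A^i$, and each strict step for $A$ is strict for $A^1$ or $A^2$. Let $p$ be the number of strict steps for $A$ that are not strict for $A^1$. If $k=3$, the same types on $T$ occur in $\mathcal C(c_j)$, $\mathcal C(c_j^1)$ and $\mathcal C(c_j^2)$, so these $p$ steps are $T$-neutral for $A^2$. A matrix of rank 1 has only one cut and hence allows at most one strict step. By induction,
$$p\le\begin{cases}3r_2-2=3(r-r_1)-2&\text{if }k=1,\\ 3r_2-3=3(r-r_1)&\text{if }k=2,\\ 3r_2-6=3(r-r_1)&\text{if }k=3.\end{cases}$$
At most $3r_1-3$ steps are strict for $A^1$ if $r_1\ge2$, and at most one if $r_1=1$, which requires $k=1$. Adding $p$ proves (i).

For (ii), name the sides so that two edges of $D$ lie in $E_1$. If the third lies in $E_2$, then it belongs to $\operatorname{span}T$, and by (U2) it is parallel to an edge of $T$. In either case we can regard $D$ as a triangle of $A^1$. By Lemma 2.2(i), a $D$-neutral step for $A$ that is strict for $A^1$ is $D$-neutral for $A^1$. So there are at most $(3r_1-6)+p\le3r-6$ $D$-neutral steps. □

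### 5.2. A Subnetwork with the Same Min-Cuts

**Theorem 5.2** *Let $N=(A,c)$ be a unimodular network of rank $r\ge2$ with positive weights. There is a weighting $c'\ge0$, nonzero on at most $3r-3$ edges, such that $c'(x)=\lambda(N)$ for every min-cut $x$ of $N$, and $c'(x)>\lambda(N)$ for every other nonzero $x\in L$.*

**Proof:** The admissible weightings form a pointed polyhedron $Q\subseteq\mathbb R^E$. For a nonempty face $G$ of $Q$, let $\mathcal C(G)$ and $S(G)$ be the set of tight cuts and the support of a point in its relative interior. These two sets determine $G$. Let $F$ be the face that has $c$ in its relative interior, and let $G_0$ be a vertex of $F$.

Suppose that $G_j$ is a $j$-dimensional face of $F$ and that there is a cut $x\in\mathcal C(G_j)-\mathcal C(F)$. The $(j+1)$-dimensional faces of $F$ containing $G_j$ affinely span $F$. Hence one of them, $G_{j+1}$, has $x\notin\mathcal C(G_{j+1})$. Repeating this, we reach a face $G_l$ with $\mathcal C(G_l)=\mathcal C(F)$. Let $c'$ be a point in its relative interior, and put $S=S(G_l)$.

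The weightings in $Q$ that vanish outside $S$ form a face $Q_S$. It has dimension $|S|$, since weights can always be increased. Extend our sequence to
$$G_l\subset G_{l+1}\subset\dots\subset G_{|S|}=Q_S,\qquad \dim G_j=j.$$
All these faces have support $S$, so their sets of tight cuts are distinct. Relative interior points of $G_0,\dots,G_{|S|}$ thus form a descending sequence with $|S|$ strict steps. By Lemma 5.1(i), $|S|\le3r-3$. □

**Corollary 5.1** *Every connected undirected network with $n\ge3$ vertices and positive edge weights has a reweighted spanning subnetwork with at most $3n-6$ edges whose minimum cuts are exactly the same partitions of the vertex set.* □

Unlike a cactus, this representation has no empty nodes and uses only edges of the given network. The known bound $2n-3$ on the rank of the min-cuts [5, 12] gives a sparser subnetwork in which they all remain minimum, but other cuts may become minimum there. For unit weights without reweighting, the subgraph used in Corollary 7.1 of [14] has the same min-cuts and fewer than $(\lambda+1)n$ edges.

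The bound $3r-3$ is exact for $r=2,3,4$, as the following networks with equal weights show.

- For a triangle, the three min-cuts determine the weights.
- For $K_4$, keeping the four min-cuts forces opposite edges to have equal weights $a,b,d$ with $a+b+d=1$. Excluding the other cuts forces $a,b,d<1/2$, so all three are positive.
- For the cographic network of $K_{3,3}$, the nine 4-cycles have linearly independent incidence vectors and determine all nine weights.

We do not know the best constant for large $r$.

## Appendix 1. Proof of Lemma 3.2

Choose a minimal face of $P(e)$ that is not a simplex, and contract the set $F$ of all edges vanishing on it. By (3.1), the new $P=P(e)$ is this face. So we may assume that $P$ is not a simplex, that all its facets are simplices, and that $U=E$. By Lemma 3.1(ii), $K=K(e)$ spans $L$, so $\dim P=r-1$. For each facet $\Phi$, (3.1) provides an edge $g_\Phi$ that is 0 on the vertices of $\Phi$ and 1 on all other vertices.

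We first show that $P$ is a free sum of simplices of equal dimension. This is a known property of simplicial two-level polytopes (see [7]), and we include the argument. Fix a facet $\Phi$ with vertices $v_1,\dots,v_{r-1}$, and let $u_1,\dots,u_s$, $s\ge2$, be the other vertices. For each $i$, exactly one other facet contains $\Phi-v_i$. Write it as $\Phi_i=\Phi-v_i+u_{j(i)}$, and put
$$B_j=\{u_j\}\cup\{v_i\mid j(i)=j\}\qquad(1\le j\le s).$$
Evaluating on $v_1,\dots,v_{r-1},u_1$ shows that the $r$ edges $g_\Phi,g_{\Phi_1},\dots,g_{\Phi_{r-1}}$ are linearly independent. Each takes the value 1 on the sum of the members of $B_j$, for every $j$. These $s$ sums are therefore equal. Applying $e$, we see that all $B_j$ have the same size $k$. Distinct vertices exclude $k=1$, and Lemma 3.1(iii) excludes $k=2$.

Since $|K|=r-1+s$, the equalities between the sums generate all linear relations of $K$. Thus two vertices lie in the same $B_j$ exactly when they have equal coefficients in every relation. In particular, the partition $\{B_j\}$ does not depend on $\Phi$. The complement of each facet is a transversal of this partition, and exchanging one of its members within its class gives the complement of another facet. Hence, for every transversal, some edge is 1 on it and 0 on the other vertices.

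Now we use (U2). Number the members of each $B_j$. Suppose $s\ge3$. Fix a member of each of $B_4,\dots,B_s$, and let $g_{ijl}$ be the edge of the transversal that takes these members and members $i,j,l$ of $B_1,B_2,B_3$. Evaluation on $K$ gives
$$2g_{222}=g_{122}+g_{212}+g_{221}-g_{111},$$
and shows that the four edges on the right are linearly independent. This contradicts (U2). Hence $s=2$, and with the analogous notation,
$$e=\sum_{i=2}^k g_{i1}+\sum_{j=2}^k g_{1j}-(k-2)g_{11}. \tag{A.1}$$
The $2k-1$ edges on the right are linearly independent, so (U2) gives $k=3$.

Write $B_1=\{\rho_1,\rho_2,\rho_3\}$ and $B_2=\{\gamma_1,\gamma_2,\gamma_3\}$. Any edge $f$ lies in the same number $p\ge1$ of members of $B_1$ and of $B_2$. If $p=1$, it equals some $g_{ij}$, and if $p=3$, it equals $e$. If $p=2$, then $f=e-g_{11}$ after renumbering. By (A.1), $f$ then has coefficient $-2$ on $g_{11}$, contrary to (U2). The simplified network thus has exactly the edges (2.1). □

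## Appendix 2. Proof of Theorem 4.3

In a cycle with equal weights every pair of edges is a min-cut, and $N_{10}$ has $15=\binom62$ min-cuts.

Conversely, let $N$ be simplified and have $\binom{r+1}2$ tight cuts. If $r=2$, then $N$ must be a triangle, and its weights are equal. Let $r\ge3$ and use induction. By Theorem 4.2, the matrices $xx^{\mathsf T}$ span the symmetric square of $\operatorname{span}L$. Applying a linear function to one factor, we obtain:

$(*)$ For every nonzero linear function $\ell$ on $L$, the tight cuts with $\ell(x)\neq0$ have rank $r$.

By Lemma 2.1(ii), the following three cases suffice.

*Case 1: $A$ is a 1- or 2-sum.* A 1-sum violates $(*)$ for any $\ell\in E_1$. For a 2-sum, take $\ell=t$. The sets $X,Y$ of Lemma 4.1 then have ranks $r_1,r_2\geq2$, so the lemma applies. Each edge of $E_1$ lies in exactly one member of $X$, and two edges of $E_1$ in the same member would be parallel. Hence $E_1$ is linearly independent, its edges have weight $1/2$, and their sum is $t$ after reversals. The same holds for $E_2$. So $N$ is a cycle with equal weights.

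*Case 2: $M(A)=R_{10}$.* For each $e$, the network $N/e$ has rank 4 and fifteen cuts, so it does not simplify to a cycle. By induction it has at most nine tight cuts. Thus $|K(e)|\ge6$, and $K(e)$ is dependent. It therefore consists of the six four-edge cuts through $e$. Adding their weights gives $6=4c_e+2\sum_{f\in E}c_f$, so $c_e$ does not depend on $e$.

*Case 3: $M(A)$ has no $R_{10}$ minor.* Fix $e$. By $(*)$ and Theorem 3.3, $K(e)$ consists of $r$ independent cuts $x_1,\dots,x_r$, which we take to be 0–1 vectors. Then $N/e$ has $\binom r2$ tight cuts, and by induction it simplifies to a cycle with $r$ edges of equal weight. All its cuts are tight, and each of its nonloop edges lies in $r-1$ of them. Each $x_i-x_j$, $i\ne j$, has weight less than 2, so it is a cut by (U1). These differences are therefore all the cuts of $N/e$.

For an edge $f$, let $I_f=\{i\mid f(x_i)=1\}$. These sets are nonempty and distinct, and $I_e=\{1,\dots,r\}$. An edge $f\ne e$ lies in $|I_f|(r-|I_f|)$ cuts of $N/e$, so $|I_f|$ is 1 or $r-1$. Let $\mu_i$ be the weight of the edge with $I_f=\{i\}$, and $\nu_i$ the weight of the edge whose set omits only $i$, taking 0 if there is no such edge.

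The equations $c(x_i-x_j)=1$ give $\mu_i+\nu_i=1/2$, since $r\ge3$. The equations $c(x_i)=c(x_j)$ show that $\mu_i-\nu_i$ does not depend on $i$. Hence all $\nu_i$ are equal. If they were positive, the corresponding $r$ edges would be linearly independent with sum $(r-1)e$, contrary to (U2). So $\nu_i=0$ and $\mu_i=c_e=1/2$. The edge $e$ is the sum of the other $r$ edges, and $N$ is a cycle with equal weights. □

## Appendix 3. Proof of Lemma 5.1 for Graphs

Let $A$ come from a connected graph with $n=r+1\ge3$ vertices. Adding edges of weight zero, we may assume that the graph is complete. By following an Euler tour of a cactus representation [6], we can order the vertices cyclically so that every member of $\mathcal C_0$ divides them into two arcs. Such a cut is a **chord** of the polygon whose $n$ corners are the gaps between consecutive vertices. The sides of the polygon also count as chords.

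Put at the front of the sequence the weighting with $1/2$ on the edges joining consecutive vertices and 0 elsewhere. Put at the end a weighting with no tight cut. We may thus assume that $\mathcal C_0$ contains all chords and that $\mathcal C_h=\emptyset$.

If two chords of $\mathcal C_j$ cross, then all six chords on their four ends belong to $\mathcal C_j$, by Lemma 3.1 in [14]. Families with this property are known as Ptolemy diagrams [10]. Let $\mathcal U_j$ be the set of chords of $\mathcal C_j$ that cross no member of $\mathcal C_j$. We need the following known description.

*Claim.* Consider a component with at least two chords in the crossing graph of $\mathcal C_j$, and let $R$ be the polygon formed by their ends. Then the component consists of all diagonals of $R$, and the sides of $R$ belong to $\mathcal U_j$.

To see this, suppose that all chords on a set $R'$ of corners belong to $\mathcal C_j$, and that $ab\in\mathcal C_j$ crosses one of them. Every $q\in R'-\{a,b\}$ is an end of a chord on $R'$ crossing $ab$, so $qa,qb\in\mathcal C_j$. Hence all chords on $R'\cup\{a,b\}$ belong to $\mathcal C_j$. Growing the component in this way shows that all chords on $R$ belong to $\mathcal C_j$. Since the diagonals of a polygon have a connected crossing graph, they form the component. A chord of $\mathcal C_j$ crossing a side of $R$ would produce a larger polygon whose diagonals lie in the same component, which is impossible. This proves the claim.

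Choose maximal noncrossing subfamilies $\mathcal L_j\subseteq\mathcal C_j$ with $\mathcal L_h\subseteq\dots\subseteq\mathcal L_0$. Then $\mathcal U_j\subseteq\mathcal L_j$. Define
$$\phi_j=|\mathcal L_j|+|\mathcal L_j-\mathcal U_j|.$$
Both sets in this formula shrink weakly as $j$ increases. Moreover, $\phi_0=(2n-3)+(n-3)=3r-3$ and $\phi_h=0$.

(i) It suffices to show that $\phi_{j-1}=\phi_j$ implies $\mathcal C_{j-1}=\mathcal C_j$. The assumption gives $\mathcal L_{j-1}=\mathcal L_j$ and $\mathcal U_{j-1}=\mathcal U_j$. Let $x\in\mathcal C_{j-1}-\mathcal U_{j-1}$, and let $R$ be the polygon of its component. By maximality, $\mathcal L_{j-1}$ contains a diagonal $y$ of $R$. Then $y\in\mathcal C_j-\mathcal U_j$, and its component in $\mathcal C_j$ has a polygon $R'\subseteq R$. The sides of $R'$ lie in $\mathcal U_j=\mathcal U_{j-1}$, so none of them is a diagonal of $R$. Hence $R'=R$ and $x\in\mathcal C_j$.

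(ii) Let $D$ have vertices $u,v,w$. A type specifies which of them is separated from the other two. The sides of a polygon $R$ as in the claim divide the vertices into arcs, and each shore of a diagonal of $R$ is a union of these arcs. If a diagonal separates $u$ from $v$ and $w$, then so does the side whose arc contains $u$. Thus every type occurring in $\mathcal C_j$ occurs in $\mathcal U_j\subseteq\mathcal L_j$.

It follows that a step at which $q$ types disappear lowers $\phi$ by at least $q$. All three types disappear during the sequence, at steps that are not $D$-neutral. By (i), each $D$-neutral step lowers $\phi$ by at least 1. Hence there are at most $\phi_0-3=3r-6$ of them. □
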